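\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\tpsi}{\tilde\psi}
\newcommand{\pimax}{\pi_{\max}}
\newcommand{\kl}{D_{\mathrm{KL}}}
\DeclareMathOperator{\sg}{sg}
\DeclareMathOperator{\SG}{SG}
\DeclareMathOperator{\Wr}{Wr}

\title{Global Convergence of Gradient EM with Frozen Weights\\ for Multi-Component Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu, Fazel and Du showed that gradient EM, with $n$ frozen mixing weights and trainable means, learns a single Gaussian from any initialization. They asked what happens when the ground truth has several components. Subsequent global guarantees train the weights as well. We show that adding components can replace weight updates. For every mixture whose means lie on a line in $\R^d$, with no separation assumption, the Kullback--Leibler loss at all local minima of the equal-weight model tends to zero as $n\to\infty$. For a finite mixture it is $O(1/n^2)$, and this order is optimal. For separated mixtures of arbitrary geometry, every local minimum approximately recovers the true components, under conditions that do not involve $d$. Sample gradient EM attains these guarantees from almost every initialization as the sample size grows. We also show that exponentially many components are necessary. For two balanced Gaussians at distance $\Delta$, bad local minima exist when $3\le n\le e^{\Delta^2/8-\Delta}$ and disappear when $n\ge e^{\Delta^2/8+\Delta}$.
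\end{abstract}

\section{Introduction}

The Expectation-Maximization (EM) algorithm and its gradient variant can fail on a Gaussian mixture model (GMM) even with unlimited data. Jin et al.~\cite{Jin} exhibited three equally weighted Gaussians on a line whose likelihood, as a function of three fitted means, has a bad local maximum. A natural remedy is to fit more components than the ground truth has.

\textbf{Over-parameterization with frozen weights.} Xu, Fazel and Du~\cite{XFD} studied this remedy in its simplest form. The model has $n$ components, its weights are fixed in advance, and only the means move. They proved global convergence when the truth is one Gaussian and left several components as an open problem. Later work proved global convergence for separated mixtures~\cite{Zhou} and for univariate mixtures~\cite{BB}. Both results update the weights, and both proofs depend on doing so. A model with frozen weights can correct a wrong allocation of mass only by moving components through regions that contain almost no data. The question for the original algorithm has therefore remained open:
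\begin{center}
\emph{Can additional components alone make gradient EM learn a multi-component mixture\\ from an arbitrary start, and how many are needed?}
\end{center}

We answer it for two classes of ground truths.
\begin{itemize}
\item If the true means are collinear, the loss at every local minimum tends to zero with the largest frozen weight $\pimax$. For finite mixtures it is $O(\pimax^2)$. No separation is needed. This covers all univariate mixtures, all two-component mixtures in $\R^d$, and the example of~\cite{Jin} (Theorem~\ref{thm:line}).
\item If the $m$ true means have arbitrary geometry, diameter $R$ and separation $\Delta\gtrsim\sqrt m$, then with $e^{O(R^2)}$ components every local minimum recovers the truth up to an error that vanishes as $\Delta\to\infty$ (Theorem~\ref{thm:sep}).
\item Exponential over-parameterization is necessary in both results. For two balanced components we locate the threshold at $n=e^{\Delta^2/8\pm\Delta}$ (Theorems~\ref{thm:threshold} and~\ref{thm:missed}).
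\end{itemize}

\subsection{Gaussian Mixture Model (GMM)}

Let $\phi$ be the standard Gaussian density on $\R^d$ and put $\phi_z(x)=\phi(x-z)$. The ground truth is $p^*=\rho^**\phi$, where $\rho^*$ is a probability measure whose support has diameter at most $R<\infty$. We place the origin in this support. When $\rho^*$ has $m$ atoms we write $\rho^*=\sum_j\pi_j^*\delta_{\theta_j}$ and $\Delta=\min_{j\ne l}\|\theta_j-\theta_l\|$. The student model is
\[
p=\rho*\phi,\qquad \rho=\sum_{i=1}^n\pi_i\delta_{\mu_i},\qquad n\ge2 .
\]
The weights are positive, sum to one and never change. They need not be related to the true weights. The trainable parameter is $\bmu=(\mu_1,\dots,\mu_n)$.

\subsection{Gradient EM algorithm}

Let $X_1,X_2,\dots$ be independent draws from $p^*$, and let $\E_N$ denote the average over the first $N$ of them. Fix a step size $\eta\in(0,1]$. An iteration of \emph{sample gradient EM} has two steps.
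\begin{itemize}
\item E step: compute the memberships $\psi_i(x)=\pi_i\phi_{\mu_i}(x)/p(x)$.
\item M step: replace each $\mu_i$ by $\mu_i+\eta\,\E_N[\psi_i(X)(X-\mu_i)]$.
\end{itemize}
\emph{Population gradient EM} uses the expectation under $p^*$ in place of $\E_N$. The initialization may have any density on $\R^{nd}$ and is independent of the data.

\subsection{Loss function of gradient EM}

The population loss is $\loss(\bmu)=\kl(p^*\|p)$ and the sample loss is $\loss_N(\bmu)=\E_N\log(p^*/p)$. Write $X=\Theta+\xi$ with $\Theta\sim\rho^*$ and $\xi\sim\phi$ independent. Define
\[
f=p^*/p,\qquad D=f*\phi,\qquad \tpsi=\sum_i\psi_i\mu_i,\qquad \hat\pi_i=\E\psi_i(X)=\pi_iD(\mu_i).
\]
Up to an additive constant, $D$ is Lindsay's gradient function~\cite{Lindsay}.

\begin{fact}
For $v=(v_1,\dots,v_n)\in\R^{nd}$ and $s_i=\langle v_i,X-\mu_i\rangle$,
\begin{align}
\nabla_{\mu_i}\loss&=\E[\psi_i\,(\mu_i-X)]=-\pi_i\nabla D(\mu_i)=\E[\psi_i\,(\tpsi-\Theta)],\label{eq:grad}\\
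v^\top\nabla^2\loss\,v&=\sum_i\hat\pi_i\|v_i\|^2-\E\sum_i\psi_is_i^2+\E\Big(\sum_i\psi_is_i\Big)^2\label{eq:hess1}\\
&=\E\Big(\sum_i\psi_is_i\Big)^2-\sum_i\pi_i\,v_i^\top\nabla^2D(\mu_i)\,v_i.\label{eq:hess2}
\end{align}
\end{fact}

The last expression in~\eqref{eq:grad} follows from Stein's identity and $\nabla\psi_i=\psi_i(\mu_i-\tpsi)$, as in~\cite{Chen,XFD}. The others follow by differentiation. The first expression in~\eqref{eq:grad} and formula~\eqref{eq:hess1} also hold for $\loss_N$, with sample averages throughout. Thus the two algorithms are gradient descent on $\loss$ and $\loss_N$. By Jensen's inequality in~\eqref{eq:hess1}, both Hessians are strictly below the identity.

\subsection{Notation}

We write
\[
\cS=\{\bmu:\nabla\loss(\bmu)=0,\ \nabla^2\loss(\bmu)\succeq0\}.
\]
This set contains all local minima. Given $(\Theta,\xi)$, draw a label $I$ with probabilities $\psi_i(X)$ and set $Y=\mu_I$. The law of $Y$ is $\hat\rho=\sum_i\hat\pi_i\delta_{\mu_i}$. At a critical point, $\E[X\mid I]=Y$. An \emph{atom} of $\rho$ is a location, which several components may share. The Wasserstein distances are $W_1$ and $W_2$, and $\E_\theta$ is expectation under $\phi_\theta$. Positive constants $c,C$ may change from line to line.

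\subsection{Technical overview}

\textbf{Stable points.} Call $z$ a \emph{stable point} of $D$ if $\nabla D(z)=0$ and $\nabla^2D(z)\preceq0$. For an atom $z$, this says that the data assigned to it have mean $z$ and covariance at most the identity. This is the splitting criterion of deterministic annealing~\cite{Rose}. As $\pimax\to0$, points of $\cS$ converge along subsequences to measures supported on stable points.

\textbf{Counting stable points.} On the line, an incorrect fit with $r$ atoms has at most $r-1$ stable points. Some atom is therefore unstable, however the mass is allocated.

\textbf{Barriers.} A component crossing the gap between two clusters meets a barrier of order $1/n$. The attraction of the other cluster is governed by their overlap, which is about $e^{-\Delta^2/8}$. The threshold occurs where these two quantities are comparable.

\section{Related work}

\subsection{2-Gaussian mixtures}

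Two-component EM converges globally on a balanced mixture of two Gaussians~\cite{DTZ,XHM}. With unequal weights, freezing them at their true values can create bad optima, and training them removes these optima in the symmetric model~\cite{XHM2}. Theorem~\ref{thm:threshold} describes what happens to the balanced problem as frozen components are added.

\subsection{N-Gaussian mixtures}

Chen et al.~\cite{Chen} describe the local minima of separated equal-weight mixtures. In these minima one fitted mean may cover several true components, and the authors point to over-parameterization as a remedy. Theorems~\ref{thm:sep} and~\ref{thm:missed} show that it is one, and that excluding all such minima takes exponentially many components.

Zhou et al.~\cite{Zhou} prove polynomial-time convergence with about $m\log m$ components when the true weights are comparable. They re-optimize the weights in every iteration, initialize from $p^*$, and assume $\Delta\gtrsim\sqrt{dn}$ (a preliminary projection replaces $d$ by $m$). Zhang et al.~\cite{Zhang} show that separation close to $\sqrt d$ is necessary for a related algorithm to succeed in subexponential time.

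The closest work is that of Balanov and Bendory~\cite{BB}. They prove global convergence of univariate population EM with free weights and $n\ge m$. Their proof counts the zeros of $D-1$ by total positivity, a tool used earlier for mixtures in~\cite{LR}. We use the same classical theory~\cite{Karlin}. Section~\ref{sec:difficulty} explains why their count is unavailable for frozen weights.

\subsection{Particle methods}

With equal weights, gradient EM is a particle form of Wasserstein gradient descent on the mixing measure. Yan, Wang and Rigollet~\cite{YWR} add a Fisher--Rao reweighting step to this method. Wang et al.~\cite{Wang} study global optimality of the combined method, and give an example in which transport alone fails from an initial measure with an atom. Our results give settings in which transport alone succeeds from almost every start.

\section{Main results}\label{sec:main}

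Section~\ref{sec:positive} gives the convergence guarantees, and Section~\ref{sec:negative} the amount of over-parameterization they require. All proofs are in the appendix.

\subsection{Global convergence of gradient EM}\label{sec:positive}

Let $\bmu^N$ be the limit of sample gradient EM run on $N$ observations. Proposition~\ref{prop:dyn} shows that this limit exists almost surely.

\begin{theorem}[Main result]\label{thm:line}
Suppose that $\rho^*$ is supported on a line in $\R^d$.
\begin{enumerate}
\item[(a)] For every $\varepsilon>0$ there is $\delta>0$, depending only on $\varepsilon$ and $R$, such that $\pimax\le\delta$ implies $\loss\le\varepsilon$ on $\cS$.
\item[(b)] If $\rho^*$ has finite support, there are $\delta,C>0$, depending only on $\rho^*$, such that $\pimax\le\delta$ implies
\[
\loss(\bmu)\le C\pimax^2\quad\text{and}\quad W_1(\rho,\rho^*)\le C\pimax\qquad\text{for all }\bmu\in\cS .
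\]
\end{enumerate}
Almost surely, the same bounds hold for the upper limits of these quantities at $\bmu^N$ as $N\to\infty$.
\end{theorem}

\begin{remark}\label{rem:optimal}
With equal weights the loss in (b) is $O(1/n^2)$. The algorithm learns the true weights through the number of means it sends to each component, with an error of the order of rounding. This is optimal: for $\rho^*=\frac12(\delta_{-1}+\delta_1)$ and odd $n$, every critical point has loss at least $c/n^2$.
\end{remark}

The next result allows the true means to have any geometry.

\begin{theorem}[Separated mixtures]\label{thm:sep}
There is a universal constant $C_0$ with the following property. Suppose that $\rho^*$ is supported on $m\ge2$ points whose affine span has dimension $k\le m-1$. If $\Delta\ge C_0\sqrt k$ and $\pimax\le e^{-C_0R^2}$, then every $\bmu\in\cS$ satisfies
\[
W_2^2(\hat\rho,\rho^*)\le\E\|Y-\Theta\|^2\le\varepsilon_\Delta:=\frac{144\,k\,(\sqrt k+\sqrt{8\log\Delta})}{\Delta}.
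\]
Almost surely, the same bound holds for the upper limit at $\bmu^N$ as $N\to\infty$.
\end{theorem}

\begin{remark}
In particular, each $\theta_j$ has a fitted mean within distance $(\varepsilon_\Delta/\pi_j^*)^{1/2}$. By convexity, $\kl(p^*\|\hat\rho*\phi)\le\varepsilon_\Delta/2$. This conclusion is weaker than that of Theorem~\ref{thm:line}. The weights are read from a final E step, and the bound does not decrease further with $n$.
\end{remark}

\begin{remark}
We do not bound the number of iterations or samples. Convergence from an arbitrary start can be exponentially slow already for one Gaussian~\cite{XFD}. The constants in Theorem~\ref{thm:line} come from compactness and are not explicit. For population gradient EM, we prove that almost surely the limit belongs to $\cS$ whenever it exists. We prove existence of the limit only for the sample algorithm.
\end{remark}

\subsection{Necessity of exponential over-parameterization}\label{sec:negative}

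In this section $\pi_i=1/n$, and $\Delta$ exceeds a universal constant.

\begin{theorem}[Sharp threshold]\label{thm:threshold}
Let $\rho^*=\frac12(\delta_0+\delta_{\Delta e_1})$ in $\R^d$.
\begin{enumerate}
\item[(a)] If $3\le n\le e^{\Delta^2/8-\Delta}$, then $\loss$ has a local minimum with value above $1/20$. From a nonempty open set of initializations, population gradient EM keeps $\loss>1/20$ forever. Almost surely, so does sample gradient EM for all large $N$.
\item[(b)] If $n\ge e^{\Delta^2/8+\Delta}$, then $\loss\le e^{-\Delta/2}$ on $\cS$. Almost surely, $\limsup_N\loss(\bmu^N)\le e^{-\Delta/2}$.
\end{enumerate}
\end{theorem}

The case $n=2$ has no bad local minimum~\cite{XHM}. Over-parameterization therefore first creates bad minima and then removes them. With three true components, a bad minimum can also miss the means.

\begin{theorem}[Missed components]\label{thm:missed}
Let $d=1$ and let $\rho^*$ be uniform on $\{0,9.5\Delta,10.5\Delta\}$. If $2\le n\le e^{\Delta^2}$, then $\loss$ has a local minimum at which every fitted mean is at distance at least $\Delta/2-1$ from both nonzero true means.
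\end{theorem}

Here $R=10.5\Delta$. Hence the order $R^2$ of the exponent in Theorem~\ref{thm:sep} cannot be improved in general.

\section{Proof overview}\label{sec:overview}

\subsection{Difficulties of frozen weights and reduction to the landscape}\label{sec:difficulty}

With free weights, stationarity gives both $D=1$ and $\nabla D=0$ at each atom. On the line, each atom is then a double zero of $D-1$, and these zeros can be compared with the sign changes of $\rho^*-\rho$~\cite{BB}. With frozen weights only $\nabla D=0$ remains, and the atoms lie at different, unknown levels of $D$. We must count the maxima of $D$ across all levels. We must also use the smallness of the weights, since bad minima exist for moderate $n$.

Two preliminary results hold for every $\rho^*$. The first reduces the algorithmic statements to statements about $\cS$.

\begin{proposition}\label{prop:dyn}
Almost surely, $\bmu^N$ exists for every $N$, the sequence $(\bmu^N)$ is bounded, and all its accumulation points belong to $\cS$. Almost surely, population gradient EM does not converge to a point outside $\cS$.
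\end{proposition}

The second removes the ambient dimension and prevents frozen mass from escaping to infinity. Its first assertion is due to Chen et al.~\cite{Chen} for equal weights.

\begin{lemma}\label{lem:tight}
At a critical point of $\loss$, all means lie in the span of the support of $\rho^*$. If this span has dimension $k$, then $\sum_i\pi_ie^{\|\mu_i\|^2/15}\le10^{k/2}e^{3R^2}$.
\end{lemma}

For means in this span, the loss and the memberships are those of the $k$-dimensional problem. A point of $\cS$ remains one for that problem. We may therefore assume $d=k$ when bounding points of $\cS$. The case $k=0$ is trivial.

\subsection{Proof ideas for Theorem~\ref{thm:line}}

Let $d=1$. A \emph{word} is a finite alternating string of the signs $+$ and $-$. Write $w\preceq w'$ if $w$ is a subsequence of $w'$. This means that $w$ is shorter than $w'$ or equal to it. In particular,
\begin{equation}\label{eq:words}
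(+-)^r\not\preceq(-+)^r .
\end{equation}
For a sequence or function $v$, let $\sg(v)$ list its signs from left to right, with zeros and consecutive repetitions deleted. If $v$ is analytic and has $Z<\infty$ real zeros counted with multiplicity, let $\SG(v)$ be the word of length $Z+1$ that ends with the sign of $v$ near $+\infty$. Then $\sg(v)\preceq\SG(v)$.

\textbf{Step 1: Oscillations of the density ratio.} The derivative $f'/f$ is the difference between the true and fitted posterior means. The next lemma controls the number and the direction of their crossings.

\begin{lemma}\label{lem:ratio}
Let $\rho\ne\rho^*$ be a probability measure supported on $r$ points. Then $\sg(f')\preceq(-+)^r$. If $\rho^*$ is supported on $\theta_1<\dots<\theta_m$, then also $\sg(f')\preceq(+-)^m$. Equality in the latter bound implies that $\rho$ has an atom below $\theta_1$ and an atom above $\theta_m$.
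\end{lemma}

\textbf{Step 2: Counting stable points.} Gaussian smoothing does not add oscillations, even when zeros are counted with multiplicity.

\begin{lemma}\label{lem:smooth}
Let $g$ be nonconstant and analytic, with $|g'(x)|\le e^{C(1+|x|)}$ and $\sg(g')$ finite. Put $G=g*\phi$. Then $\SG(G')\preceq\sg(g')$. If $G$ has $r$ distinct stable points, then $(+-)^r\preceq\SG(G')$. If these two words are equal, the first and last critical points of $G$ are stable.
\end{lemma}

These two lemmas and~\eqref{eq:words} give the central structural fact.

\begin{proposition}\label{prop:count}
Let $\rho\ne\rho^*$ be a probability measure supported on $r$ points.
\begin{enumerate}
\item[(a)] The function $D$ has at most $r-1$ stable points.
\item[(b)] If $\rho^*$ is supported on $\theta_1<\dots<\theta_m$, then $D$ has at most $2m-1$ critical points and at most $m$ stable points. Suppose it has $m$ stable points $z_1<\dots<z_m$ and every atom of $\rho$ is critical. Then $\rho$ is supported in $[z_1,z_m]$, with $z_1<\theta_1$ and $z_m>\theta_m$.
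\end{enumerate}
\end{proposition}

\textbf{Step 3: Small weights.} By part (a), a limit of points of $\cS$ with $\pimax\to0$ must be $\rho^*$. For the rate we use the following observation, which holds on $\cS$:
\begin{equation}\label{eq:single}
\text{an atom shared by two or more components is stable.}
\end{equation}
Indeed, if $\mu_i=\mu_j$, take $v_i=1/\pi_i$, $v_j=-1/\pi_j$ and all other entries zero. The first term of~\eqref{eq:hess2} vanishes, so $D''(\mu_i)\le0$. By part (b), the unstable atoms then carry mass $O(m\pimax)$. We remove them and apply the count to the linearized error.

\subsection{Proof ideas for Theorems~\ref{thm:sep}, \ref{thm:threshold} and~\ref{thm:missed}}

For Theorem~\ref{thm:sep}, assigning data to a distant mean increases the variance of that mean's cluster. The second-order condition permits this only if the fitted means are spread out within the true clusters. We bound this spread by testing the gradient against the displacement of each mean from its nearest true mean. This adapts the gradient projection identity of~\cite{XFD}.

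For Theorem~\ref{thm:threshold}(b), Proposition~\ref{prop:count} leaves at most three atoms, and stability of the heaviest one forces the masses to balance. For the two lower bounds we construct regions in which the loss is larger on the boundary than at an interior point.

\section{Conclusion}

With enough components, gradient EM learns every collinear Gaussian mixture with bounded means without updating a weight, and it locates the components of every sufficiently separated mixture. A guarantee from arbitrary initialization requires a number of components exponential in the squared distance between clusters. On the line, trainable weights need only $n=m$~\cite{BB}, so the two forms of over-parameterization differ exponentially in cost. We have not determined which non-collinear mixtures satisfy the conclusion of Theorem~\ref{thm:line}.

\appendix

\section{Missing proofs and auxiliary lemmas}

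\begin{proof}[Proof of Lemma~\ref{lem:tight}]
Let $P$ project onto the orthogonal complement of the span. Since $P\Theta=0$, \eqref{eq:grad} gives
\[
0=\sum_i\langle P\mu_i,\nabla_{\mu_i}\loss\rangle=\E\|P\tpsi(X)\|^2 .
\]
Thus $P\tpsi\equiv0$. Now $\nabla\tpsi=\sum_i\psi_i(\mu_i-\tpsi)(\mu_i-\tpsi)^\top$, so $0=\operatorname{tr}(P\nabla\tpsi)=\sum_i\psi_i\|P\mu_i\|^2$. This proves the first assertion.

Assume now that $d=k$. Since $Y=\E[X\mid I]$, Jensen's inequality gives
\[
\sum_i\pi_iD(\mu_i)e^{2\|\mu_i\|^2/5}\le\E e^{2\|X\|^2/5}\le5^{k/2}e^{2R^2}.
\]
Since $p\le\phi(0)$,
\begin{equation}\label{eq:Dlower}
D(z)\ge\E e^{-\|X-z\|^2/2}=2^{-k/2}\,\E e^{-\|z-\Theta\|^2/4}\ge2^{-k/2}e^{-\|z\|^2/3-R^2}.
\end{equation}
Combining the two bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dyn}]
We use two published results.
\begin{enumerate}
\item[(i)] Let $F$ be real analytic. A bounded sequence $(x_t)$ converges if, for some $\sigma>0$, it satisfies $F(x_t)-F(x_{t+1})\ge\sigma\|\nabla F(x_t)\|\|x_{t+1}-x_t\|$ for all $t$, and $F(x_t)=F(x_{t+1})$ implies $x_t=x_{t+1}$ \cite[Theorem 3.2]{AMA}.
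\item[(ii)] Let a $C^1$ self-map of Euclidean space have an everywhere invertible Jacobian. The initial points whose orbits converge to a fixed point with a Jacobian eigenvalue of modulus above one form a null set \cite[Theorem 2]{Lee}.
\end{enumerate}

\emph{Convergence.} Each updated mean is a convex combination of the old mean and the observations, so the sample iterates are bounded. The Hessian bound shows that a step decreases $\loss_N$ by at least $\frac\eta2\|\nabla\loss_N\|^2$. Since $\loss_N$ is analytic, (i) gives convergence, necessarily to a critical point. The Jacobian of the update is positive definite. By (ii), the Hessian at the limit is almost surely positive semidefinite. The same use of (ii) proves the population statement.

\emph{Boundedness in $N$.} Here constants may depend on $d$ and $R$. Almost surely, for all large $N$,
\[
\max_{a\le N}\|X_a\|^2\le3\log N,\qquad \E_Ne^{2\|X\|^2/5}\le C,\qquad \sup_{B}|\E_N1_B-\E1_B|\le C\sqrt{\frac{\log N}N},
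\]
where $B$ ranges over balls. These follow from Gaussian tails, the strong law, the Vapnik--Chervonenkis inequality and the Borel--Cantelli lemma.

At a critical point of $\loss_N$, each $\mu_i$ is the $\psi_i$-weighted sample mean. Hence $\|\mu_i\|^2\le3\log N$, and Jensen's inequality gives $\E_N\psi_i\le Ce^{-2\|\mu_i\|^2/5}$. Let $B$ be the unit ball centered at $\mu_i/2$. Then
\[
\E1_B\ge ce^{-\|\mu_i\|^2/7}\ge cN^{-3/7},
\]
so $\E_N1_B\ge\frac12\E1_B$ for large $N$. On $B$ we have $\psi_i(x)\ge\pi_ie^{-\|x-\mu_i\|^2/2}\ge c\pi_ie^{-\|\mu_i\|^2/7}$. Therefore
\[
c\pi_ie^{-2\|\mu_i\|^2/7}\le\E_N\psi_i\le Ce^{-2\|\mu_i\|^2/5}.
\]
This bounds $\|\mu_i\|$ independently of $N$.

\emph{Accumulation points.} On a bounded parameter set, $\log p$ and its first two parameter derivatives have polynomial envelopes in $x$. By the uniform law of large numbers, $\loss_N\to\loss$ in $C^2$ on such sets, almost surely. So all accumulation points lie in $\cS$.
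\end{proof}

All quantities bounded in Section~\ref{sec:main} are continuous in $\bmu$. It therefore remains to prove the upper bounds on $\cS$.

Let $\Wr$ denote the Wronskian. Call analytic functions $v_1,\dots,v_s$ on $\R$ a \emph{positive system} if every nonempty subfamily, taken in order, has an everywhere positive Wronskian. The following is the classical Descartes rule~\cite{Karlin}. We include its proof because we need the final sign.

\begin{lemma}\label{lem:descartes}
If $v_1,\dots,v_s$ is a positive system and $c_1,\dots,c_s\ne0$, then $v=\sum_lc_lv_l$ has finitely many zeros, and $\SG(v)\preceq\sg(c)$.
\end{lemma}

\begin{proof}
Merge consecutive terms whose coefficients have the same sign. By multilinearity the system stays positive, so we may assume that $c$ alternates. We must show that $v$ has at most $s-1$ zeros, and that it ends with the sign of $c_s$ if it has exactly $s-1$. This is clear for $s=1$. For $s\ge2$, the identity
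\[
\Wr\big((v_{l_1}/v_1)',\dots,(v_{l_q}/v_1)'\big)=v_1^{-q-1}\Wr(v_1,v_{l_1},\dots,v_{l_q})
\]
shows that the functions $(v_l/v_1)'$, $l\ge2$, form a positive system. By induction $(v/v_1)'$ has at most $s-2$ zeros. By Rolle's theorem $v$ has at most $s-1$. If it has exactly $s-1$, then $(v/v_1)'$ has $s-2$ zeros, none beyond the last zero of $v$. Beyond that point $(v/v_1)'$ has the sign of $c_s$ by induction, and hence so does $v$.
\end{proof}

Let $\nu_1,\dots,\nu_s$ be nonzero positive measures carried by disjoint intervals in increasing order. Assume each is finite with compact support, or has a density of at most exponential growth. The Vandermonde formula gives
\begin{equation}\label{eq:vdm}
\Wr(\nu_1*\phi,\dots,\nu_s*\phi)(z)=\int\prod_{a<b}(y_b-y_a)\prod_a\phi(z-y_a)\,\nu_a(dy_a)>0 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:ratio}]
Put $\lambda=\rho+\rho^*$ and $g=d\rho^*/d\lambda\in[0,1]$. Off the atoms of $\rho$ we have $g=1$. Hence we can partition $\R$ into consecutive intervals $B_0,\dots,B_s$, possibly singletons, each of positive $\lambda$-mass, such that $g$ equals a constant $g_l$ almost everywhere on $B_l$ and $c_l:=g_l-g_{l-1}\ne0$. Here $s\ge1$ because $\rho\ne\rho^*$. Define
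\[
u_l=(\lambda|_{B_l})*\phi,\qquad \Psi_l=\frac{u_l+\dots+u_s}{p+p^*}.
\]
Summation by parts gives
\[
\frac f{1+f}=\frac{\sum_lg_lu_l}{p+p^*}=g_0+\sum_{l=1}^sc_l\Psi_l .
\]
For $1\le l_1<\dots<l_q\le s$, column operations give
\[
\Wr(\Psi_{l_1}',\dots,\Psi_{l_q}')=\Wr(1,\Psi_{l_1},\dots,\Psi_{l_q})=\Wr(1-\Psi_{l_1},\Psi_{l_1}-\Psi_{l_2},\dots,\Psi_{l_q}).
\]
After multiplication by $p+p^*$, the last $q+1$ functions are Gaussian convolutions of measures on consecutive intervals. By~\eqref{eq:vdm} their Wronskian is positive. Thus $\Psi_1',\dots,\Psi_s'$ is a positive system, and Lemma~\ref{lem:descartes} yields
\[
\sg(f')=\sg\big((f/(1+f))'\big)\preceq\sg(c).
\]

Consider the local extrema of the sequence $g_0,\dots,g_s$, endpoints included. At a local minimum $g_l<1$, so $B_l$ contains an atom of $\rho$. There are therefore at most $r$ local minima. If $\sg(c)$ contained $(+-)^r$ there would be at least $r+1$. Hence $\sg(c)\preceq(-+)^r$.

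At a local maximum $g_l>0$, so $\rho^*(B_l)>0$. If $\rho^*$ is supported on $m$ points, the same argument gives $\sg(c)\preceq(+-)^m$. In the case of equality there are $m$ interior maxima, and their intervals contain all the true atoms. Then $B_0$ and $B_s$ contain atoms of $\rho$, below $\theta_1$ and above $\theta_m$ respectively.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Cut $\R$ at the sign changes of $g'$, and let $\nu_l$ have density $|g'|$ on the $l$th interval. Then $G'=g'*\phi$ is an alternating sum of the functions $\nu_l*\phi$. The first claim follows from~\eqref{eq:vdm} and Lemma~\ref{lem:descartes}.

Place the zeros of $G'$, in order and repeated by multiplicity, in the gaps between consecutive letters of $\SG(G')$. On each interval free of zeros, the sign of $G'$ is the corresponding letter. A stable point that is a simple zero occupies a gap of type $+-$. A multiple zero occupies at least two consecutive gaps, one of which has type $+-$. So $r$ stable points occupy $r$ different gaps of this type, and $(+-)^r\preceq\SG(G')$. If the words are equal, these gaps include the first and the last.
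\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
Both mixing measures have compact support, so $f'$ has at most exponential growth. If $D$ has $q$ stable points, Lemma~\ref{lem:smooth} gives $(+-)^q\preceq\SG(D')\preceq\sg(f')$. Lemma~\ref{lem:ratio} and~\eqref{eq:words} give (a) and both counts in (b). If $q=m$, all these words equal $(+-)^m$, and the equality cases of the two lemmas give the last claim.
\end{proof}

\section{Proofs for Section~\ref{sec:main}}

\subsection{Proofs for global convergence analysis}

\begin{proof}[Proof of Theorem~\ref{thm:line}(a)]
Take any sequence of ground truths supported in $[-R,R]$, weights with $\pimax\to0$, and points of the corresponding sets $\cS$. By Lemma~\ref{lem:tight} we may pass to a subsequence along which $\rho^*\to\rho^*_\infty$ and $\rho\to\rho_\infty$ weakly. It suffices to show that $\loss\to0$ along this subsequence. A subscript $\infty$ marks objects defined from the limit measures.

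\emph{Passing to the limit.} The second moments of $\rho$ are uniformly bounded. Jensen's inequality therefore gives, uniformly along the sequence and in the limit,
\begin{equation}\label{eq:dom}
p(x)\ge\phi(x)e^{-C(1+|x|)},\qquad f(x)\le e^{C(1+|x|)},\qquad|\log f(x)|\le C(1+x^2).
\end{equation}
By dominated convergence, $\loss\to\kl(p^*_\infty\|p_\infty)$ and $D\to D_\infty$ in $C^2$ on compact sets. Take $v$ to be the $i$th coordinate vector in~\eqref{eq:hess2}. For $|\mu_i|\le B$ we get
\[
D'(\mu_i)=0,\qquad D''(\mu_i)\le\pi_i\int(x-\mu_i)^2\,\frac{\phi_{\mu_i}^2f}{p}\,dx\le C_B\,\pimax .
\]
Every point in the support of $\rho_\infty$ is a limit of fitted means. It is therefore a stable point of $D_\infty$.

\emph{The limit has bounded support.} Let $M$ and $M^*$ be the posterior mean functions for the priors $\rho_\infty$ and $\rho^*_\infty$. Then $f_\infty'=f_\infty(M^*-M)$ and $|M^*|\le R$. The posterior expectation of $e^{(y-x)^2/2}$ under $\rho_\infty$ is $\phi(0)/p_\infty(x)$. Jensen's inequality and~\eqref{eq:dom} give $|M(x)|\le C(1+|x|)$, so $f_\infty'$ has at most exponential growth.

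Suppose the support is unbounded above. Then $M(x)\to\infty$ as $x\to\infty$, so $f_\infty'<0$ on some interval $[x_0,\infty)$. Consequently
\[
e^{z^2/2-zx_0}D_\infty'(z)=\int e^{z(x-x_0)}\phi(x)f_\infty'(x)\,dx\longrightarrow-\infty\qquad(z\to\infty).
\]
This contradicts the vanishing of $D_\infty'$ on the support. By symmetry the support is also bounded below.

\emph{Identifying the limit.} Suppose $\rho_\infty\ne\rho_\infty^*$. Then $f_\infty$ is nonconstant, and so is $D_\infty$, by uniqueness of the Laplace transform. The analytic function $D_\infty'$ has finitely many zeros in a bounded interval. Thus $\rho_\infty$ is supported on finitely many points, all of them stable. This contradicts Proposition~\ref{prop:count}(a). Hence $\rho_\infty=\rho^*_\infty$ and $\loss\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:line}(b)]
Fix $\rho^*$ and take any sequence of points of $\cS$ with $\pimax\to0$ and $\rho\ne\rho^*$. It suffices to show that $\loss=O(\pimax^2)$ and $W_1(\rho,\rho^*)=O(\pimax)$ along every such sequence.

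The proof of (a) shows that $\rho\to\rho^*$ weakly. By Proposition~\ref{prop:count}(b) and~\eqref{eq:single}, the unstable atoms have total mass at most $2m\pimax$. So every neighborhood of each $\theta_j$ eventually contains a stable atom. By Proposition~\ref{prop:count}(b) again, there are eventually exactly $m$ stable atoms $z_j\to\theta_j$, their masses satisfy $w_j\to\pi_j^*$, and all atoms lie in $[z_1,z_m]$. Put
\[
h=\sum_j\big(|w_j-\pi_j^*|+|z_j-\theta_j|\big),\qquad p_0=\sum_jw_j\phi_{z_j}.
\]
Since the atoms stay bounded,
\begin{equation}\label{eq:close}
W_1(\rho,\rho^*)\le C(h+\pimax),\qquad|p(x)-p^*(x)|\le(h+\pimax)\,\phi(x)e^{C(1+|x|)}.
\end{equation}
Together with~\eqref{eq:dom}, this gives $\loss\le\int(p-p^*)^2/p\le C(h+\pimax)^2$. It remains to prove that $h=O(\pimax)$.

Otherwise, pass to a subsequence along which
\[
\pimax/h\to0,\qquad (w_j-\pi_j^*)/h\to\alpha_j,\qquad (z_j-\theta_j)/h\to\beta_j .
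\]
Then $\sum_j(|\alpha_j|+|\beta_j|)=1$ and $\sum_j\alpha_j=0$. By Taylor's formula, both $(p-p^*)/h$ and $(p_0-p^*)/h$ converge pointwise, together with their first derivatives, to
\[
q(x)=\sum_j\big(\alpha_j+\pi_j^*\beta_j(x-\theta_j)\big)\phi_{\theta_j}(x).
\]
The functions $\phi_{\theta_j}$ and $x\phi_{\theta_j}$ are linearly independent, so $q\not\equiv0$. Since $\int q=0$, the analytic function $g=-q/p^*$ is nonconstant. Its derivative has at most linear growth.

Apply Lemma~\ref{lem:ratio} to the normalization of $\sum_jw_j\delta_{z_j}$. It gives $\sg((p^*/p_0)')\preceq(-+)^m$, a bound that is trivial if the ratio is constant. Now $(p^*/p_0)'/h\to g'$ pointwise, and any finite pattern of strict signs of the limit eventually occurs in the sequence. Hence
\[
\sg(g')\preceq(-+)^m .
\]
On the other hand, \eqref{eq:dom} and~\eqref{eq:close} imply that $(D-1)/h\to g*\phi$ in $C^2$ on compact sets. Each $z_j$ is stable for $D$, so each $\theta_j$ is stable for $g*\phi$. Lemma~\ref{lem:smooth} gives $(+-)^m\preceq\sg(g')$. This contradicts~\eqref{eq:words}.
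\end{proof}

\begin{proof}[Proof of the lower bound in Remark~\ref{rem:optimal}]
Let $H(y)=(3y-y^3)/2$ and set $\operatorname{sign}(0)=1$. Then $|\operatorname{sign}(y)-H(y)|\le(y^2-1)^2$. For odd $n$,
\[
\frac1n\le\Big|\int\operatorname{sign}\,d\rho\Big|\le\Big|\int H\,d\rho\Big|+\int(y^2-1)^2\,d\rho .
\]
Both integrals on the right vanish under $\rho^*$. Each therefore equals $\int P\,(p-p^*)$ for a fixed polynomial $P$. By Cauchy--Schwarz, Lemma~\ref{lem:tight} and the inequality $\int(\sqrt p-\sqrt{p^*})^2\le\loss$, each is $O(\sqrt{\loss})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Assume $d=k$ and put $A=\E\|Y-\Theta\|^2$. The pair $(Y,\Theta)$ couples $\hat\rho$ and $\rho^*$, so it suffices to bound $A$. We may assume that $A\ge1/\Delta$.

\emph{The second-order condition.} The trace of the $i$th diagonal block in~\eqref{eq:hess1} is nonnegative. Thus
\begin{equation}\label{eq:trace}
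\E\big[\|X-Y\|^2\mid I=i\big]\le k+\tau_i,\qquad\tau_i=\E\big[\psi_i(X)\|X-\mu_i\|^2\mid I=i\big].
\end{equation}
By Lemma~\ref{lem:tight}, $U:=\sum_i\pi_i\|\mu_i\|^2\le45R^2+18k$. Jensen's inequality gives $p(x)\ge\phi(0)e^{-\|x\|^2-U}$. Using $\psi_i\le\psi_i^{1/8}$ and $\sup_rr^2e^{-r^2/16}\le6$, we obtain
\[
\psi_i(x)\|x-\mu_i\|^2\le6\,\pimax^{1/8}e^{(\|x\|^2+U)/8}.
\]
Since $k\le\Delta^2\le R^2$, it follows that $\tau:=\E\tau_I\le\pimax^{1/8}e^{CR^2}\le\Delta^{-4}$ when $C_0$ is large. Average~\eqref{eq:trace} and expand $X-Y=\xi-(Y-\Theta)$. This gives
\begin{equation}\label{eq:A}
A\le2\,\E\langle\xi,Y-\Theta\rangle+\tau .
\end{equation}

\emph{The first-order condition.} Let $\bar\theta_i$ be a true mean nearest to $\mu_i$. Define
\[
y_i=\mu_i-\bar\theta_i,\qquad b=\bar\theta_I-\Theta,\qquad u=\sum_i\psi_i(X)y_i=\E[y_I\mid\Theta,\xi].
\]
Then $Y-\Theta=y_I+b$. We have $\|b\|\le2\|Y-\Theta\|$, and either $b=0$ or $\|b\|\ge\Delta$. Hence
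\begin{equation}\label{eq:b}
\E\|b\|^2\le4A,\qquad\E\|b\|\le4A/\Delta .
\end{equation}
By~\eqref{eq:grad},
\begin{equation}\label{eq:proj}
0=\sum_i\langle y_i,\nabla_{\mu_i}\loss\rangle=\E\langle u,Y-\Theta\rangle=\E\|u\|^2+\E\langle u,b\rangle .
\end{equation}

\emph{The cross terms.} Let $t=\sqrt k+\sqrt{8\log\Delta}$. For large $C_0$ we have $\Delta\ge72t$. Gaussian concentration gives $\E(\|\xi\|-t)_+^2\le2\Delta^{-4}$. Take the conditional expectation of $\|y_I\|\le\|X-Y\|+\|\xi\|$ given $I$, and use~\eqref{eq:trace}:
\[
\|y_I\|\le2t+\sqrt{\tau_I}+\E\big[(\|\xi\|-t)_+\mid I\big].
\]
Conditional expectation contracts $L^2$. So each of $\|u\|$ and $\|\xi\|$ is at most $2t$ plus a random variable of $L^2$ norm at most $3\Delta^{-2}$. By~\eqref{eq:b} and $A\ge1/\Delta$,
\[
\max\big\{|\E\langle u,b\rangle|,\,|\E\langle\xi,b\rangle|\big\}\le\frac{8tA}\Delta+\frac{6\sqrt A}{\Delta^2}\le\frac{9tA}{\Delta}=:Q .
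\]

Now~\eqref{eq:proj} gives $\E\|u\|^2\le Q$, so $\E\langle\xi,y_I\rangle=\E\langle\xi,u\rangle\le\sqrt{kQ}$. Substituting into~\eqref{eq:A},
\[
A\le2\sqrt{kQ}+2Q+\tau\le6\sqrt{ktA/\Delta}+A/2 .
\]
Hence $A\le144kt/\Delta$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:negative}}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(a)]
Let $n_1=\lceil2n/3\rceil$ and $w=n_1/n\in[2/3,4/5]$. Let $\bmu^0$ have its first $n_1$ means at $0$ and the others at $\Delta e_1$. By the data processing inequality,
\[
\loss(\bmu^0)\le L_0:=-\tfrac12\log\big(4w(1-w)\big).
\]
Note that $L_0\ge\frac12\log\frac98>0.058$. Let $\Omega$ be the set where the first $n_1$ means have first coordinate at most $\Delta/2$ and the others have first coordinate at least $\Delta/2$.

\emph{The barrier.} Define a function of the first coordinate by
\[
g(x)=\begin{cases}g_-:=1/(2w),&x_1<\Delta/2-2,\\ 1/4,&|x_1-\Delta/2|\le2,\\ g_+:=1/(2-2w),&x_1>\Delta/2+2,\end{cases}
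\]
and let $G=g*\phi$. Here $5/8\le g_-<g_+\le5/2$. The inequality $\log s\le s-1$, applied to $s=gp/p^*$, gives
\begin{equation}\label{eq:dual}
\loss(\bmu)\ge\E\log g(X)+1-\frac1n\sum_iG(\mu_i).
\end{equation}
Since $\frac12(\log g_-+\log g_+)=L_0$, for large $\Delta$ we have
\[
\E\log g(X)\ge L_0-\log(10)\Pr(\xi_1\ge\Delta/2-2)\ge L_0-\frac C\Delta e^{-\Delta^2/8+\Delta}\ge L_0-\frac{0.01}n .
\]

Let $P_0(z)$ and $P_+(z)$ be the probabilities of the middle and right regions under $\phi_z$. By the monotone likelihood ratio property, $P_+/P_0$ increases with $z_1$. At $z_1=\Delta/2$ it is below $1/40$, and $P_0>0.95$. Hence
\[
G(z)-g_-\le-\big(\tfrac38-\tfrac2{40}\big)P_0(z)\qquad\text{for }z_1\le\Delta/2 .
\]
So $G\le g_-$ on this half-space and $G\le g_--0.3$ on its boundary. Also $G\le g_+$ everywhere, and $wg_-+(1-w)g_+=1$. From~\eqref{eq:dual} we conclude that
\[
\loss\ge L_0-\frac{0.01}n>\frac1{20}\ \text{ on }\Omega,\qquad\loss\ge L_0+\frac{0.29}n\ \text{ on }\partial\Omega .
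\]

\emph{A bad local minimum.} Take a minimizing sequence in $\Omega$ in which each mean converges or tends to infinity. By Fatou's lemma, the limit of $p$, with the escaping components deleted, has loss at most $\inf_\Omega\loss$. If some component escaped, restoring it at its position in $\bmu^0$ would increase this limit everywhere and give a loss below the infimum. So the infimum is attained, and by the barrier it is attained in the interior.

\emph{Trapping.} The set $O=\{\bmu\in\Omega:\loss<L_0+0.1/n\}$ is open and contains $\bmu^0$. By the Hessian bound, the loss along the segment of a gradient step never exceeds its initial value. Population gradient EM started in $O$ therefore never meets $\partial\Omega$.

For the sample algorithm, note that $-\log p(x)\ge\frac12(B-\|x\|)_+^2$ if all means have norm at least $B$. Choose $B$ so large that $\loss>1$ at all such points and, almost surely for all large $N$, also $\loss_N>1$. On the set $\{\min_i\|\mu_i\|\le B\}$, allow means to equal $\infty$. This parameter space is compact, and $\log p(x)$ is continuous on it with a quadratic envelope. Hence $\loss_N\to\loss$ uniformly there, almost surely. For large $N$ we get $\sup_O\loss_N<\inf_{\partial\Omega}\loss_N$, and the same argument applies.
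\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(b)]
Assume $d=1$, $\bmu\in\cS$ and $\rho\ne\rho^*$. All constants are universal. By Proposition~\ref{prop:count}(b) and~\eqref{eq:single}, there are at most three atoms, one or two are stable, and the unstable ones have total mass at most $2/n$. Let $a$ be a heaviest stable atom. Its mass satisfies $w_a\ge1/3$.

\emph{Step 1: A stable atom of mass at least $1/3$ is close to a true mean.} Let $r$ be the distance from $a$ to $\{0,\Delta\}$. By~\eqref{eq:Dlower}, $\Pr(Y=a)=w_aD(a)\ge ce^{-r^2/4}$. Given $Y=a$, the variable $X$ has mean $a$ and variance at most one. For $r\ge2$, Chebyshev's inequality gives
\[
\tfrac34\Pr(Y=a)\le\Pr(|X-a|\le2)\le e^{-(r-2)^2/2}.
\]
So $r\le C$, and by reflection we may assume $|a|\le C$.

If there is a second stable atom, call it $b$ and its mass $w_b$. Proposition~\ref{prop:count}(b) then gives $a<0$ and $b>\Delta$. Otherwise set $b=\Delta$ and $w_b=0$. In both cases
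\begin{equation}\label{eq:oneside}
\phi_b(x)\le\phi_\Delta(x)\qquad\text{for }x\le\Delta .
\end{equation}
Let $\psi_a$, $\psi_b$ and $\psi_u$ be the total memberships of $a$, of $b$ and of the unstable atoms. Put $\omega(x)=(x-a)^2-1$. Stability says that $\E[\psi_a\omega]\le0$. Since $\E_0\omega=a^2$, this reads
\begin{equation}\label{eq:star}
a^2+\E_\Delta[\psi_a\omega]\le\E_0[(\psi_b+\psi_u)\omega].
\end{equation}
For $|x|\le\Delta/4$ we have $\phi_a\ge e^{-\Delta^2/32-C\Delta}$, and therefore
\[
\psi_b+\psi_u\le3(\phi_\Delta+2/n)/\phi_a\le e^{-c\Delta^2}.
\]
With the Gaussian tail bound, the right side of~\eqref{eq:star} is at most $e^{-c\Delta^2}$. Also $\omega\ge-1$, and $\omega$ is negative only where $|x-a|<1$, a set of $\phi_\Delta$-mass at most $e^{-\Delta^2/3}$. Hence
\begin{equation}\label{eq:asmall}
|a|\le e^{-c\Delta^2},\qquad|\phi_a/\phi_0-1|\le e^{-c\Delta^2}\ \text{ on }[-\Delta,\Delta].
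\end{equation}

\emph{Step 2: The masses balance.} Let $J=[2,\Delta]$, on which $\omega\ge0$. On $[-\Delta,\Delta]$ we have $\phi_0/p\le4$ and $|\omega|\le2\Delta^2$. Using this, \eqref{eq:oneside} and Gaussian tails,
\[
\E_0[\psi_u\omega]\le\frac{16\Delta^2}n+e^{-\Delta^2/3},\qquad\E_0[\psi_b\omega1_{J^c}]\le e^{-\Delta^2/3},\qquad\E_\Delta[\psi_a\omega1_{J^c}]\ge-e^{-\Delta^2/3}.
\]
On $J$, \eqref{eq:oneside} and~\eqref{eq:asmall} give $\phi_\Delta\psi_a-\phi_0\psi_b\ge(w_a-w_b-e^{-c\Delta^2})\phi_0\phi_\Delta/p$. So~\eqref{eq:star} implies
\[
\big(w_a-w_b-e^{-c\Delta^2}\big)\int_J\frac{\omega\,\phi_0\phi_\Delta}p\le\frac{16\Delta^2}n+3e^{-\Delta^2/3}.
\]
For $|x-\Delta/2|\le1/\Delta$, both $\phi_0$ and $\phi_\Delta$ are within constant factors of $e^{-\Delta^2/8}$. There we also have $p\le\phi_a+\phi_b+2/n\le Ce^{-\Delta^2/8}$ and $\omega\ge c\Delta^2$. The integral is therefore at least $c\Delta e^{-\Delta^2/8}$, and
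\[
0\le w_a-w_b\le\frac{C\Delta e^{\Delta^2/8}}n+e^{-c\Delta^2}\le C\Delta e^{-\Delta}.
\]

Since $w_a+w_b\ge1-2/n$, we get $2w_b\ge1-C\Delta e^{-\Delta}$. In particular $b$ is a stable atom of mass at least $1/3$. Step 1, after reflection, gives $|b-\Delta|\le e^{-c\Delta^2}$. Finally $p\ge2w_b\cdot\frac12(\phi_a+\phi_b)$, so convexity of the divergence yields
\[
\loss\le-\log(2w_b)+\tfrac14\big(a^2+(b-\Delta)^2\big)\le e^{-\Delta/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:missed}]
Let $\Omega$ be the box where $|\mu_i|\le1$ for $i<n$ and $|\mu_n-10\Delta|\le1$. In the expectation defining $\loss$, replace $p$ by $\frac1n\sum_{i<n}\phi_{\mu_i}$ when $\Theta=0$, and by $\frac1n\phi_{\mu_n}$ otherwise. The result is a constant plus
\[
F(\bmu)=\frac13\kl\Big(\phi\,\Big\|\,\frac1{n-1}\sum_{i<n}\phi_{\mu_i}\Big)+\frac13(\mu_n-10\Delta)^2 .
\]
To bound the error of this replacement, use $\log(1+\sum_is_i)\le\sum_i\sqrt{s_i}$ for $s_i\ge0$, and
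\[
\E_\theta\sqrt{\phi_y/\phi_z}=\exp\Big(\frac{(y-z)^2}8-\frac{(y-\theta)^2-(z-\theta)^2}4\Big).
\]
For each true mean $\theta$, deleted mean $y$ and retained mean $z$, the exponent is at most $-10\Delta^2+C\Delta$. The error on $\Omega$ is therefore at most $ne^{-9\Delta^2}$.

The function $F$ vanishes at the center of $\Omega$. If $|\mu_n-10\Delta|=1$, then $F\ge1/3$. If $|\mu_i|=1$ for some $i<n$, the expectations of $\cos x$ under the two densities in $F$ differ by at least $e^{-1/2}(1-\cos1)/n$. Pinsker's inequality then gives $F\ge c/n^2$. For $n\le e^{\Delta^2}$ and large $\Delta$, these bounds exceed twice the error. So $\loss$ attains its minimum over $\Omega$ in the interior. Every point of $\Omega$ has the stated distance property.
\end{proof}

\end{document}
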